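# Revising Elements and Non-Elements in Behaviorally Correct Learning from Informants

Claude

*Autonomous unpublished manuscript*

## Abstract

An informant tells a learner, number by number, what belongs to an unknown recursively enumerable (r.e.) language. A behaviorally correct learner answers with r.e. indices, almost all of which must describe that language. It *revises* a number whenever two consecutive hypotheses disagree on it. Monotonic learners revise each element of the target at most once, but may revise non-elements arbitrarily often. For dual monotonic learners, the roles are exchanged. We ask how much of this freedom a computable learner needs.

We answer the question for all pairs of bounds and for three kinds of classes. Suppose that $a\ge1$ revisions per element suffice. Then $a+1$ revisions per non-element suffice for subclasses of indexed families, and $a+3$ suffice for uniformly r.e. families. Both bounds are optimal. In the dual direction, $b$ revisions per non-element yield the optimal bound of $b+1$ per element for both kinds. Thus the symmetry between monotonicity and its dual fails for r.e. families. For arbitrary classes, there is no bound in either direction. In particular, there is a monotonically learnable class on which every learner revises non-elements unboundedly often, even with the halting problem as an oracle. The second jump restores the bounds $a+1$ and $b+1$. As a consequence, monotonic and dual monotonic learners cannot always be made prudent, in the sense of learning each of their conjectures under the same restriction.

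## 1 Introduction

In Gold's model of *language learning in the limit* [Gol67], an algorithm reads a growing amount of data about a set of natural numbers and keeps proposing programs that enumerate it. The data come from a *text*, which lists the elements of the set, or from an *informant*, which labels every number as an element or a non-element. *Explanatory* learning ($\mathbf{Ex}$) asks the learner to settle on one correct program. *Behaviorally correct* learning ($\mathbf{Bc}$) only asks that almost all proposed programs be correct.

*Monotonicity restrictions* govern the way to a correct hypothesis. Mohrin [Moh22] compared monotonicity, strong monotonicity and their dual and combined variants for $\mathbf{Bc}$-learning of arbitrary classes from informants. His map is symmetric under duality and has the shape that Lange and Zeugmann [LZ94] found for indexed families. Its separations are topological: they do not use that learners are computable.

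These six restrictions have a common form. Say that a learner *revises* $x$ whenever it inserts $x$ into its conjectured language or deletes $x$ from it. Let $\mathbf R(a,b)$ consist of the classes that are $\mathbf{Bc}$-learnable from informants with at most $a$ revisions of each element and at most $b$ revisions of each non-element. Mohrin's six restrictions correspond to the pairs $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$, $(1,\infty)$ and $(\infty,1)$.

The last two pairs, monotonicity and its dual, raise a question. *If a class can be learned with few revisions of elements, how often must non-elements be revised, and conversely?* For a monotonic learner, two revisions may seem enough. Once it has deleted a number, that number cannot belong to the target, so there is no reason to insert it again. However, a learner that outputs r.e. indices cannot tell what it has deleted. We show that the right answer is two, four or unbounded, depending on the kind of class.

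### 1.1 Contributions

After some general observations, we devote one section to each of three kinds of classes. For finite $a,b\ge1$, the results are as follows. All finite bounds are optimal.

| Kind of class | $\mathbf R(a,\infty)$ implies | $\mathbf R(\infty,b)$ implies | Full map |
|---|---|---|---|
| subclasses of indexed families | $\mathbf R(a,a+1)$ | $\mathbf R(b+1,b)$ | Theorem 4.3 |
| r.e. families | $\mathbf R(a,a+3)$ | $\mathbf R(b+1,b)$ | Theorem 5.4 |
| arbitrary classes | no finite bound for non-elements | no finite bound for elements | Theorem 6.3 |

The first row covers, for example, every class of context-sensitive languages, whether or not the class can be listed effectively. The three theorems determine all inclusions between the criteria $\mathbf R(a,b)$ for the respective kind (see Figure 1).

```
 b                    b                    b
 5  . . . . o o       5  . . o o o o       5  . o o o o o
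 4  . . . o o o       4  . o o o o o       4  . o o o o o
 3  . . o o o .       3  . o o o o .       3  . o o o o o
 2  . o o o . .       2  . o o o . .       2  . o o o o o
 1  o o o . . .       1  o o o . . .       1  o o o o o o
 0  o o . . . .       0  o o . . . .       0  o o . . . .
    0 1 2 3 4 5 a        0 1 2 3 4 5 a        0 1 2 3 4 5 a

   subclasses of         r.e. families       arbitrary classes
  indexed families
```

*Figure 1. The three maps for $a,b\le5$. Circles mark distinct criteria, and inclusion between them is the coordinatewise order. Each dot coincides with the largest circle below it in that order.*

We add two results.

- The additional separations in the second and third maps are not topological. The bounds of the first map are restored by the halting problem $K$ for r.e. families, and by its jump $K'$ for arbitrary classes (Theorem 6.5). For arbitrary classes, $K$ does not suffice (Theorem 6.2).
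- Prudence restricts monotonic and dual monotonic learning. This holds for texts and informants and for both $\mathbf{Ex}$ and $\mathbf{Bc}$ (Corollary 6.4).

### 1.2 Related work

The closest work is Mohrin's thesis [Moh22], whose fifth chapter determines the relations between the six pairs above and $(\infty,\infty)$. Strong monotonicity and monotonicity go back to Jantke [Jan91] and Wiehagen [Wie90]. For indexed families, they and their duals were mapped by Lange and Zeugmann [LZ94] and by Lange, Zeugmann and Kapur [LZK96]. For arbitrary classes, see Jain and Sharma [JS98] and Doskoč and Kötzing [DK21] on texts, and Aschenbach, Kötzing and Seidel [AKS18] on explanatory learning from informants.

Bounding the changes on each number separately is the idea behind the difference hierarchy of Putnam [Put65] and Ershov [Ers68]. In inductive inference one usually counts changes of the entire hypothesis [CS83]. Trade-offs between that count and monotonicity were studied by Lange and Zeugmann [LZ95] and by Kinber and Stephan [KS95]. We are not aware of published work on the dependence between revisions of elements and revisions of non-elements.

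Prudence was introduced by Osherson, Stob and Weinstein [OSW82]. Fulk [Ful90] proved that it does not restrict plain explanatory learning from text.

We use several familiar techniques: identification by enumeration [Gol67], the reduction to canonical informants [AKS18], and the poisoning of refuted hypotheses, as in [Moh22]. Lemma 4.2 iterates the argument behind the separations in [LZ94, Moh22].

## 2 Preliminaries

For computability theory we follow Rogers [Rog87]. We write $\varphi_e$ for the $e$-th partial computable function and $W_e$ for its domain. A *language* is an r.e. subset of $\mathbb N$. A class $\{L_i\mid i\in\mathbb N\}$ is an *indexed family* if the relation $x\in L_i$ is decidable, and an *r.e. family* if this relation is r.e.

We identify a set $L$ with its characteristic sequence and write $L[n]$ for the first $n$ bits. The empty sequence is $\varepsilon$. The relations prefix and proper prefix are $\sqsubseteq$ and $\sqsubset$. For a finite sequence $\sigma$, we write $\sigma[n]$ for its prefix of length $n$ and $\sigma^-$ for $\sigma$ without its last entry. For a binary string $\sigma$, the sets $\mathrm{pos}(\sigma)$ and $\mathrm{neg}(\sigma)$ contain the positions of its ones and zeros. An *alternation* in a binary sequence is a pair of different adjacent bits. Skipping or repeating bits never increases the number of alternations.

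### 2.1 Informants

An *informant* for $L$ is a sequence $I$ with range $\{(x,L(x))\mid x\in\mathbb N\}$. It is *canonical* if $I(x)=(x,L(x))$ for all $x$. A *text* for $L$ lists exactly the elements of $L$, possibly with pauses.

A *learner* $h$ is a partial computable function from finite data sequences to indices. On $I$ it produces the *hypothesis sequence* $p(n)=h(I[n])$ for $n\ge0$. This sequence has to be total whenever $L$ is a *target*, that is, a member of the class to be learned. It satisfies $\mathbf{Bc}$ if $W_{p(n)}=L$ for almost all $n$. It satisfies $\mathbf{Ex}$ if, in addition, $p$ is eventually constant.

Where we say so explicitly, we also admit learners with an oracle, or arbitrary functions as learners. Their hypotheses are still ordinary indices.

### 2.2 Learning restrictions

For a hypothesis sequence $p$ and a target $L$, the monotonicity restrictions require, for all $s\le t$,

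$$
\begin{aligned}
\mathbf{SMon}&:\ W_{p(s)}\subseteq W_{p(t)}, &
\mathbf{Mon}&:\ W_{p(s)}\cap L\subseteq W_{p(t)},\\
\mathbf{SMon}^d&:\ W_{p(t)}\subseteq W_{p(s)}, &
\mathbf{Mon}^d&:\ W_{p(t)}\setminus L\subseteq W_{p(s)}.
\end{aligned}
$$

The combined variants $\mathbf{SMon}^{\&}$ and $\mathbf{Mon}^{\&}$ require a restriction together with its dual.

**Definition 2.1.** The *trace* of $x$ is the binary sequence $(W_{p(n)}(x))_{n\in\mathbb N}$. Its alternations are the *revisions* of $x$. For $a,b\in\mathbb N\cup\{\infty\}$, the restriction $\mathbf{Rev}_{a,b}$ allows at most $a$ revisions of each $x\in L$ and at most $b$ revisions of each $x\notin L$. A class belongs to $\mathbf R(a,b)$ if some learner satisfies $\mathbf{Bc}$ and $\mathbf{Rev}_{a,b}$ on all informants for its members.

In the notation of [Moh22], $\mathbf R(a,b)=[\mathbf{InfGRev}_{a,b}\mathbf{Bc}]$.

## 3 General observations

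We first locate the monotonicity restrictions among the revision bounds. We then prepare one tool for the upper bounds and one for the separations.

### 3.1 Monotonic restrictions

**Lemma 3.1.** *On hypothesis sequences satisfying $\mathbf{Bc}$, we have*

$$
\begin{aligned}
\mathbf{SMon}&=\mathbf{Rev}_{1,0}, & \mathbf{SMon}^d&=\mathbf{Rev}_{0,1}, & \mathbf{SMon}^{\&}&=\mathbf{Rev}_{0,0},\\
\mathbf{Mon}&=\mathbf{Rev}_{1,\infty}, & \mathbf{Mon}^d&=\mathbf{Rev}_{\infty,1}, & \mathbf{Mon}^{\&}&=\mathbf{Rev}_{1,1}.
\end{aligned}
$$

*Proof.* The trace of an element converges to $1$, so it is non-decreasing exactly if it has at most one alternation. The trace of a non-element converges to $0$, so it is non-decreasing exactly if it has none. This settles $\mathbf{Mon}$ and $\mathbf{SMon}$. The dual cases are symmetric, and the combined cases follow. ∎

### 3.2 Counting revisions

As in [AKS18], it suffices to consider canonical informants. Given any other informant, pass to the learner the longest prefix of the canonical one whose data have all appeared. This only skips and repeats hypotheses, so it preserves $\mathbf{Bc}$ and $\mathbf{Rev}_{a,b}$.

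We therefore let learners read binary strings, and describe a learner $A$ by its conjectured languages $A_\sigma$. Replacing undefined conjectures by $\emptyset$ and using the s-m-n theorem, we may regard a computable $\mathbf{Bc}$-learner as a uniformly r.e. family $(A_\sigma)_\sigma$.

We say that $A$ *inserts* $x$ at $\sigma\neq\varepsilon$ if $x\in A_\sigma\setminus A_{\sigma^-}$, and *deletes* $x$ at $\sigma$ if $x\in A_{\sigma^-}\setminus A_\sigma$. Let $r_A(x,\sigma)$ count the revisions of $x$ at prefixes of $\sigma$, including $\sigma$ itself. Define $r_A(x,L)$ likewise.

A learner $G$ *follows* $A$ if $G_\varepsilon=A_\varepsilon$ and if $G_\sigma(x)=A_\sigma(x)$ whenever $G$ revises $x$ at $\sigma$.

**Lemma 3.2.** *Let $A$ and $G$ be learners, not necessarily computable.*

1. *If $G$ follows $A$, then $r_G(x,\sigma)\le r_A(x,\sigma)$ for all $x$ and $\sigma$.*
2. *Let $G$ $\mathbf{Bc}$-learn $L$. If $r_G(x,\sigma)\le a$ whenever $G$ inserts some $x$ at some $\sigma\sqsubseteq L$, then $G$ satisfies $\mathbf{Rev}_{a,a+1}$ on $L$. If $r_G(x,\sigma)\le b$ whenever $G$ deletes some $x$ at some $\sigma\sqsubseteq L$, then $G$ satisfies $\mathbf{Rev}_{b+1,b}$ on $L$.*

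*Proof.* For (1), the values of $A$ on $x$ at $\varepsilon$ and at the places where $G$ revises $x$ form an alternating sequence.

For (2), insertions and deletions alternate. The last revision of an element, if there is one, is an insertion. A non-element is revised once after its last insertion, and at most once in total if it is never inserted. This proves the first statement, and the second is symmetric. ∎

**Lemma 3.3.** *We have $\mathbf R(0,\infty)=\mathbf R(0,1)$ and $\mathbf R(\infty,0)=\mathbf R(1,0)$.*

*Proof.* Under $\mathbf{Rev}_{0,\infty}$, all conjectures contain the target. Hence the conjectures $G_\tau=\bigcap_{\sigma\sqsubseteq\tau}A_\sigma$ decrease to the target and reach it. Under $\mathbf{Rev}_{\infty,0}$, use unions instead. ∎

Call $(a,b)$ *normal* if $a,b\ge1$ or $a,b\le1$. By Lemma 3.3, every criterion is given by a normal pair.

### 3.3 Trees of languages

A *node* is a finite, strictly increasing sequence of natural numbers. We write $\nu\wedge\mu$ for the longest common prefix of two nodes. Fix a computable injection $\langle\nu,t\rangle$ into $\mathbb N$ whose value exceeds $t$ and all entries of $\nu$. Its range is decidable and omits $0$.

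We call $\langle\nu,0\rangle$ the *flag* of $\nu$, and the numbers $\langle\nu,t\rangle$ with $t\ge1$ the *tests* of $\nu$. Let $F_\nu$ contain the flags of all non-empty prefixes of $\nu$.

A *tree of languages* is a uniformly r.e. family $(H_\nu)$, indexed by a decidable prefix-closed set of nodes, in which the flags contained in $H_\nu$ are exactly those in $F_\nu$. The *path word* of $x$ at $\nu$ is

$$H_{\nu[0]}(x)\,H_{\nu[1]}(x)\cdots H_\nu(x).$$

The path word of a flag is non-decreasing. The *flag learner* outputs a fixed index for $H_\mu$, where $\mu$ is the longest node whose flag has appeared as a positive datum. It uses $\mu=\varepsilon$ until a flag appears.

**Lemma 3.4.** *The flag learner $\mathbf{Ex}$-learns each $H_\nu$ from texts and from informants with at most $|\nu|$ mind changes. It revises $x$ at most as often as the path word of $x$ at $\nu$ alternates.*

*Proof.* The nodes it uses are prefixes of $\nu$ of non-decreasing length, and eventually it uses $\nu$. ∎

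## 4 Indexed families

In this section we show that the two bounds are tied within distance one for every subclass of an indexed family. The class itself need not be effectively listable. The idea is to charge the revisions of a number to a smaller number whose label is already known.

**Theorem 4.1.** *Let $\mathcal L$ be a subclass of an indexed family and $a,b\in\mathbb N$. If $\mathcal L\in\mathbf R(a,\infty)$, then $\mathcal L\in\mathbf R(a,a+1)$. If $\mathcal L\in\mathbf R(\infty,b)$, then $\mathcal L\in\mathbf R(b+1,b)$.*

*Proof.* Let $A$ witness the respective assumption. We may assume that $A_\varepsilon\in\{\emptyset,\mathbb N\}$. For the first statement, replace $A_\varepsilon$ by $\emptyset$ if $a$ is odd and by $\mathbb N$ if $a$ is even. The number of revisions of an element is then at most $a+1$ and has the parity of $a$, so it is at most $a$. For the second statement, use $\mathbb N$ if $b$ is odd and $\emptyset$ if $b$ is even.

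Fix an indexed family that includes $\mathcal L$ and all finite sets, and let $B_\sigma$ be its first member extending $\sigma$. Call $x$ *familiar* at $\sigma$ if there is $y$ with

$$y\le x,\qquad y<|\sigma|,\qquad B_\rho(y)=B_\rho(x)\ \text{ for all }\rho\sqsubseteq\sigma. \tag{1}$$

This is decidable. Define

$$
\begin{aligned}
\mathrm{Ins}_\sigma&=\{x\in B_\sigma\mid x\text{ is familiar at }\sigma\text{ and }B_\sigma\cap[0,x]\subseteq A_\sigma\},\\
\mathrm{Del}_\sigma&=\{x\notin B_\sigma\mid x\text{ is familiar at }\sigma\text{ and }A_\sigma\subseteq B_\sigma\}.
\end{aligned}
$$

Let $G_\varepsilon=A_\varepsilon$ and $G_\sigma=\mathrm{Ins}_\sigma\cup(G_{\sigma^-}\setminus\mathrm{Del}_\sigma)$. Both $\mathrm{Ins}_\sigma$ and the complement of $\mathrm{Del}_\sigma$ are uniformly r.e., so $G$ is computable.

We first show convergence on $L\in\mathcal L$. The sequence $(B_{L[n]})_n$ is eventually equal to $L$. Its finitely many distinct members partition $\mathbb N$ into finitely many non-empty cells. Once $n$ exceeds the minimum of every cell, all numbers are familiar at $L[n]$. If also $A_{L[n]}=B_{L[n]}=L$, then $\mathrm{Ins}_{L[n]}=L$ and $\mathrm{Del}_{L[n]}=\mathbb N\setminus L$. Hence $G_{L[n]}=L$ for almost all $n$.

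Now suppose that $G$ revises $x$ at $\sigma\sqsubseteq L$, and choose $y$ as in (1). Let $\rho\sqsubseteq\sigma$.

- If $G$ inserts $x$ at $\rho$, then $y\in B_\rho\cap[0,x]\subseteq A_\rho$.
- If $G$ deletes $x$ at $\rho$, then $y\notin B_\rho$ and $A_\rho\subseteq B_\rho$, so $y\notin A_\rho$.

Since also $A_\varepsilon(y)=G_\varepsilon(x)$, we obtain $r_G(x,\sigma)\le r_A(y,\sigma)$. Moreover, $y<|\sigma|$ gives

$$L(y)=B_\sigma(y)=B_\sigma(x)=G_\sigma(x).$$

Thus $y\in L$ if the revision at $\sigma$ is an insertion, and $y\notin L$ if it is a deletion. Both statements now follow from Lemma 3.2(2). ∎

**Lemma 4.2.** *For each finite $k\ge1$, there are indexed families in $\mathbf R(k,k-1)\setminus\mathbf R(k-1,\infty)$ and in $\mathbf R(k-1,k)\setminus\mathbf R(\infty,k-1)$. The negative statements also hold for non-computable learners.*

*Proof.* Let $w_0\cdots w_k$ be the alternating word with $w_k=1$. For $|\nu|\le k$, let

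$$H_\nu=F_\nu\cup\{\langle\alpha,1\rangle\mid |\alpha|=k\text{ and }w_{|\nu\wedge\alpha|}=1\}.$$

This is an indexed family and a tree of languages. For $|\alpha|=k$, the path word of $\langle\alpha,1\rangle$ at $\nu$ has $|\nu\wedge\alpha|$ alternations. This is at most $k$, and at most $k-1$ if the word ends in $0$. By Lemma 3.4, the family is in $\mathbf R(k,k-1)$.

Let $G$ be any $\mathbf{Bc}$-learner for it. Choose $\alpha=(n_0,\dots,n_{k-1})$ entry by entry such that $G$ conjectures $H_{\alpha[j]}$ on $H_{\alpha[j]}[n_j]$. The languages $H_\nu$ and $H_{\nu n}$ always agree below $n$, so all these strings are prefixes of $H_\alpha$. The trace of the element $\langle\alpha,1\rangle$ of $H_\alpha$ therefore contains $w_0\cdots w_k$ as a subsequence.

For the second family, complement all languages and all conjectures of the flag learner, which now reads flags from negative data. The same argument applies. ∎

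**Theorem 4.3.** *Let $(a,b)$ be normal and $c,d\in\mathbb N\cup\{\infty\}$. Restricted to indexed families, or to their subclasses, the inclusion $\mathbf R(a,b)\subseteq\mathbf R(c,d)$ holds if and only if*

$$c\ge\min(a,b+1)\quad\text{and}\quad d\ge\min(b,a+1).$$

*Proof.* Sufficiency is trivial unless $b>a+1$ or $a>b+1$, and then it follows from Theorem 4.1. If $c<\min(a,b+1)$, use the first family of Lemma 4.2 with $k=c+1$. If $d<\min(b,a+1)$, use the second with $k=d+1$. ∎

## 5 Recursively enumerable families

For an r.e. family, a learner can try to justify a revision by finding a member of the family that fits the data and agrees with the revision. That member may later enumerate a negative datum and cease to fit. A deletion justified by it can then be undone by enumerating more, but an insertion cannot. We show that this difference costs exactly two revisions when $a\geq 1$.

### 5.1 Bounding revisions

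Let $\mathcal L=\{L_i\mid i\in\mathbb N\}$ be an r.e. family, and let $L_i^s$ be the finite part of $L_i$ enumerated in $s$ steps.

**Lemma 5.1.** *If $b\in\mathbb N$ and $\mathcal L\in\mathbf R(\infty,b)$, then $\mathcal L\in\mathbf R(b+1,b)$.*

*Proof.* Let $A$ witness the assumption. We poison the members that contradict a negative datum by setting

$$
Z_{i,\sigma}=\begin{cases}\mathbb N,&\text{if }L_i\cap\mathrm{neg}(\sigma)\ne\emptyset,\\ L_i,&\text{otherwise,}\end{cases}
\qquad
C_\sigma^n=\bigcap\{Z_{i,\sigma}\mid i\le n,\ \sigma\sqsubseteq L_i^n\}.
$$

The empty intersection is $\mathbb N$. These sets are uniformly r.e. and have two properties.

- (C1) If $x\notin C_\sigma^n$, then some member of $\mathcal L$ extends $\sigma$ and omits $x$.
- (C2) If $\sigma\sqsubseteq L\in\mathcal L$, then $C_\sigma^n\subseteq L$ for almost all $n$.

Consider the learner

$$G_\tau=\bigcup_{\sigma\sqsubseteq\tau}\Bigl(A_\sigma\cap\bigcap_{\sigma\sqsubset\rho\sqsubseteq\tau}\bigl(A_\rho\cup C_\sigma^{|\rho|}\bigr)\Bigr).$$

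Intuitively, a number conjectured at $\sigma$ is kept until both $A$ and some member extending $\sigma$ omit it.

The term for $\sigma=\tau$ is $A_\tau$, and all other terms are contained in $G_{\tau^-}$. Thus $G_\varepsilon=A_\varepsilon$, and otherwise $A_\tau\subseteq G_\tau\subseteq A_\tau\cup G_{\tau^-}$. So $G$ follows $A$.

Let $L\in\mathcal L$, with $A_{L[n]}=L$ for all $n\ge n_0$. In $G_{L[n]}$, for $n\geq n_0$, the terms with $|\sigma|\ge n_0$ are contained in $L$. Each of the remaining $n_0$ terms is contained in $L\cup C_\sigma^n$. By (C2), $G_{L[n]}=L$ for almost all $n$.

Suppose that $G$ deletes $x$ at $\tau$. Let $\sigma\sqsubset\tau$ be the place of the preceding insertion of $x$, or $\varepsilon$ if there is none. Then $x\in A_\sigma$. The term for $\sigma$ in $G_\tau$ omits $x$, so (C1) yields $M\in\mathcal L$ with $\sigma\sqsubseteq M$ and $x\notin M$. On $M$, the learner $A$ has to revise $x$ again after $\sigma$. Therefore

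$$r_G(x,\tau)=r_G(x,\sigma)+1\le r_A(x,\sigma)+1\le r_A(x,M)\le b.$$

Lemma 3.2(2) completes the proof. ∎

**Lemma 5.2.** *If $a\in\mathbb N$ and $\mathcal L\in\mathbf R(a,\infty)$, then $\mathcal L\in\mathbf R(a,a+3)$.*

*Proof.* Let $A$ witness the assumption. Define the uniformly r.e. sets

$$
\begin{aligned}
V_{i,\sigma}&=\bigcup\{L_i^s\mid s\in\mathbb N,\ \sigma\sqsubseteq L_i^s\},\qquad V_\sigma=\bigcup_{i\le|\sigma|}V_{i,\sigma},\\
J_\sigma&=A_\sigma\cap\bigcup\{V_{i,\sigma}\mid i\le|\sigma|,\ L_i\cap\mathrm{neg}(\sigma)\ne\emptyset\}.
\end{aligned}
$$

If $L_i$ meets $\mathrm{neg}(\sigma)$, then only finitely many $s$ contribute to $V_{i,\sigma}$. Hence $J_\sigma$ is finite. If $L_i$ does not meet $\mathrm{neg}(\sigma)$ and $V_{i,\sigma}\ne\emptyset$, then $\sigma\sqsubseteq L_i$. This gives the following property.

- (V) If $x\in(A_\sigma\cap V_\sigma)\setminus J_\sigma$, then some member of $\mathcal L$ extends $\sigma$ and contains $x$.

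We define an auxiliary learner $B$ and the final learner $G$ by

$$
B_\varepsilon=A_\varepsilon,\qquad
B_\tau=A_\tau\cap(V_\tau\cup B_{\tau^-}),\qquad
G_\tau=\Bigl(B_\tau\cup\bigcup_{\sigma\sqsubseteq\tau}J_\sigma\Bigr)\setminus\mathrm{neg}(\tau).
$$

Intuitively, $B$ inserts a number only with an apparent justification. If the justification fails, $G$ keeps the number until the informant rules it out. Note that $B$ follows $A$, that $J_\varepsilon=\emptyset$, and that $J_\tau\subseteq B_\tau$ for all $\tau$.

Let $L\in\mathcal L$. For almost all $n$, we have $A_{L[n]}=L\subseteq V_{L[n]}$, and thus $J_{L[n]}\subseteq B_{L[n]}=L$. So $\bigcup_nJ_{L[n]}$ contains only finitely many non-elements, and these eventually appear as negative data. Hence $G$ $\mathbf{Bc}$-learns $L$. It remains to count the revisions of a number $x$.

**Case 1: $x\in L$.** The traces of $x$ under $G$ and $B$ agree up to and including the first $m$ with $x\in J_{L[m]}$. They agree everywhere if there is no such $m$. From $m$ on, the trace under $G$ is constant. Thus $r_G(x,L)\le r_B(x,L)\le r_A(x,L)\le a$.

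**Case 2: $x\notin L$.** Let $m\ge1$ be least with $x\in J_{L[m]}\cup\mathrm{neg}(L[m])$. The two traces agree before $m$. From $m$ on, the trace under $G$ has the form $1^*0^\omega$.

Let $\ell$ be the last time before $m$ at which $B$ inserts $x$, or $0$ if there is none. If $\ell>0$, then (V) yields $M\in\mathcal L$ that extends $L[\ell]$ and contains $x$. Hence

$$r_G(x,L[\ell])=r_B(x,L[\ell])\le r_A(x,M)\le a.$$

The bound $r_G(x,L[\ell])\le a$ is trivial for $\ell=0$. From time $\ell$ on, the trace under $G$ has the form $1^*0^*1^*0^\omega$. This adds at most three revisions. ∎

### 5.2 Separation from indexed families

We now show that the two additional revisions are necessary. A decoy language makes the learner insert a number. As soon as this happens, we remove the decoy from the family and put the number into earlier languages on the same path.

**Lemma 5.3.** *For each finite $k\ge3$, there is an r.e. family in $\mathbf R(\max(1,k-3),k)\setminus\mathbf R(\infty,k-1)$.*

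*Proof.* Let $w_0\cdots w_k$ be the alternating word with $w_k=0$. Let $e(n)$ and $D(n)$ be computable sequences that list every number and every finite set, respectively, infinitely often. The finite sets are given explicitly. Call nodes of length at most $k-2$ *inner*, and nodes of length $k-1$ *decoys*.

For a decoy $\beta=(n_0,\dots,n_{k-2})$, let $X_\beta$ be the set of its tests. The set

$$E_\beta=D(n_{k-2})\cup F_\beta\cup X_\beta$$

is decidable uniformly in $\beta$. Search for $n>n_{k-2}$ and $x\in X_\beta$ with $x\ge n$ such that $\varphi_{e(n_0)}(E_\beta[n])$ converges to an index of a set containing $x$. If the search succeeds, we say that $\beta$ *fires*, and write $(n_\beta,x_\beta)$ for the first pair found.

For inner nodes $\nu$, decoys $\beta$ as above and their children $\beta n$, define

$$
\begin{aligned}
H_\nu&=F_\nu\cup\{x_\delta\mid\delta\text{ is a decoy that fires and }w_{|\nu\wedge\delta|}=1\},\\
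H_\beta&=F_\beta\cup X_\beta\cup(D(n_{k-2})\cap H_{\beta^-}),\\
H_{\beta n}&=\begin{cases}F_{\beta n}\cup(H_\beta\setminus\{x_\beta\}),&\text{if }\beta\text{ fires and }n=n_\beta,\\ F_{\beta n},&\text{otherwise.}\end{cases}
\end{aligned}
$$

This is a tree of languages. Let

$$\mathcal L=\{\mathbb N\}\cup\{H_\nu\mid\nu\text{ inner}\}\cup\{H_\beta\mid\beta\text{ a decoy that never fires}\}\cup\{H_{\beta n_\beta}\mid\beta\text{ fires}\}.$$

This is an r.e. family. For each decoy $\beta$, enumerate $H_\beta$. If $\beta$ fires, turn this enumeration into one of $\mathbb N$ and start a new one for $H_{\beta n_\beta}$.

**Upper bound.** No language of the tree contains $0$. Our learner conjectures $\mathbb N$ on strings that begin with $1$, and acts as the flag learner otherwise. It makes at most one mind change on $\mathbb N$ and at most $k$ on any other target. By Lemma 3.4, it remains to check the path words of the tests $x$ that belong to a target from the tree.

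If the target is $H_\nu$ with $\nu$ inner, then $x=x_\delta$ for some $\delta$. The path word has $i=|\nu\wedge\delta|$ alternations. As $w_i=1$ and $w_{k-2}=0$, we have $i\le k-3$.

Suppose the target is $H_\beta$ or $H_{\beta n_\beta}$. If $x\in H_{\beta^-}$, the path word has no more alternations than at the inner node $\beta^-$. Otherwise $x\in X_\beta$, and either $\beta$ never fires or $x\ne x_\beta$. Then $x$ lies in no inner language, and its path word has one alternation.

**Lower bound.** Let $g=\varphi_e$ $\mathbf{Bc}$-learn $\mathcal L$. Choose $\nu=(n_0,\dots,n_{k-3})$ entry by entry such that $e(n_0)=e$ and $g$ conjectures $H_{\nu[j]}$ on $H_{\nu[j]}[n_j]$ for each $j\le k-3$. As in Lemma 4.2, all these strings are prefixes of $H_\nu$. Choose $n>n_{k-3}$ such that $g$ conjectures $H_\nu$ on $H_\nu[n]$. Then choose $m\ge n$ with $D(m)=H_\nu\cap[0,n)$.

The decoy $\beta=\nu m$ satisfies $H_\beta=E_\beta$ and $H_\beta[n]=H_\nu[n]$. If it never fired, $H_\beta$ would be a target. Then $g$ would conjecture a superset of the infinite set $X_\beta$ on almost all prefixes of $E_\beta$, and the search would succeed. So $\beta$ fires.

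The target $M=H_{\beta n_\beta}$ agrees with $E_\beta$ below $n_\beta$ and omits $x_\beta$. On $M$, the trace of $x_\beta$ takes the values $w_0,\dots,w_{k-2}$ at the times $n_0,\dots,n_{k-3},n$. It takes the value $1=w_{k-1}$ at time $n_\beta$ and converges to $0=w_k$. Thus $g$ revises a non-element at least $k$ times. ∎

**Theorem 5.4.** *Let $(a,b)$ be normal and $c,d\in\mathbb N\cup\{\infty\}$. Restricted to r.e. families, the inclusion $\mathbf R(a,b)\subseteq\mathbf R(c,d)$ holds if and only if*

$$c\ge\min(a,b+1)\quad\text{and}\quad d\ge\min(b,a+3).$$

*Proof.* Sufficiency follows from Lemmas 5.1 and 5.2. For necessity, Theorem 4.3 leaves only the case $a+1\le d<\min(b,a+3)$. Then $b\ge2$, so $a\ge1$ by normality. The number $k=d+1$ satisfies $3\le k\le b$ and $\max(1,k-3)\le a$. Apply Lemma 5.3. ∎

## 6 Arbitrary classes

In this section we show that, for arbitrary classes, the two bounds are independent as soon as both are positive. We then derive the map and the result on prudence. Finally, we show that the second jump removes this independence.

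### 6.1 Unbounded revisions

The separation rests on a rule for answering a learner on a single number $x$. Think of $\gamma_j$ as the learner's opinion on $x$ at level $j$ of a tree, and of $u_j$ as the truth at that level. Unless the learner produces a prescribed word, the rule makes it wrong no later than at the first alternation of $u$. The rule is monotone in $\gamma$, so it can be carried out by enumeration.

**Lemma 6.1.** *For $w,\gamma\in\{0,1\}^k$, indexed by $0,\dots,k-1$, define $u=\Gamma_w(\gamma)$ by letting $u_i=1$ exactly if*

- *(i) there is $j>i$ with $w_j=0$ and $\gamma_j=1$, or*
- *(ii) $w_i=1$, and $\gamma_j=1$ for all $j>i$ with $w_j=1$.*

*Then $\Gamma_w$ is monotone. If $\gamma\ne w$, there is $m<k$ such that $u_m\ne\gamma_m$ and the word $u_0\cdots u_{m-1}$ is constant (possibly empty).*

*Proof.* Monotonicity is immediate. If there is $m$ with $w_m=0$ and $\gamma_m=1$, take the largest. Then $u_0\cdots u_m=1^m0$. Otherwise (i) never applies. Take the largest $m$ with $w_m=1$ and $\gamma_m=0$. Then $u_0\cdots u_m=0^m1$. ∎

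**Theorem 6.2.** *For each $v\in\{0,1\}$, there are classes $\mathcal L^v_k$ for $k\ge1$ and one computable learner $h$ with the following properties.*

1. *The learner $h$ $\mathbf{Ex}$-learns every $L\in\mathcal L^v_k$ from texts and from informants with at most $k$ mind changes. It revises each $x$ with $L(x)\ne v$ at most once.*
2. *For every $K$-computable learner that $\mathbf{Bc}$-learns $\mathcal L^v_k$ from canonical informants, there are $L\in\mathcal L^v_k$ and $x$ with $L(x)=v$ such that the learner revises $x$ at least $k$ times on $L$.*

*Proof.* Let $(k(n),e(n))$ be a computable sequence that lists every pair $(k,e)$ with $k\ge1$ infinitely often. We use the root $\varepsilon$ and all nodes $(n_0,\dots,n_{j-1})$ with $1\le j\le k(n_0)$. Those with $j=k(n_0)$ are *leaves*, and all others, including the root, are *inner*. In this proof, a *test* always means a test of a leaf.

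**The languages.** Let $U$ be an r.e. set of pairs, to be fixed below. Write $u_j(x)=1$ if $(x,j)\in U$, and $u_j(x)=0$ otherwise. For an inner node $\nu$ and a leaf $\alpha$ with last entry $n$, let

$$
\begin{aligned}
H_\nu&=F_\nu\cup\{x\mid x\text{ is a test of a leaf }\beta\text{ and }u_{|\nu\wedge\beta|}(x)=1\},\\
H_\alpha&=F_\alpha\cup(H_{\alpha^-}\cap[0,n))\cup\{x\ge n\mid x\text{ is a test and }v=1\}.
\end{aligned}
$$

In the first line, always $|\nu\wedge\beta|<|\beta|$. These sets form a tree of languages. As $H_\nu$ and $H_{\nu n}$ agree below $n$, every node $\mu=(n_0,\dots,n_{j-1})$ satisfies

$$H_\mu[n_i]=H_{\mu[i]}[n_i]\qquad\text{for all }i<j. \tag{2}$$

Call $x$ *harmless* at $\mu$ if $H_\mu(x)=v$ or its path word at $\mu$ has at most one alternation. Call $\mu$ *admissible* if all numbers are harmless at $\mu$. Numbers that are not tests are always harmless.

Let $\mathcal L^v_k$ consist of $H_\varepsilon$ and all $H_\mu$ for which $\mu$ is admissible and its first entry $n_0$ has $k(n_0)=k$. By Lemma 3.4, the flag learner satisfies statement 1, whichever $U$ we choose.

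**The choice of $U$.** At a leaf with last entry $n$, all $x\ge n$ are harmless. Hence $K$ can decide whether a leaf is admissible. For a leaf $\alpha=(n_0,\dots,n_{k-1})$, let

$$\psi(\alpha)=\bigl(\varphi^K_{e(n_0)}(H_\alpha[n_j])\bigr)_{j<k}$$

if $\alpha$ is admissible and all these computations converge. Otherwise, $\psi(\alpha)$ is undefined. The function $\psi$ is partial $K$-computable, so its graph is $\Sigma^0_2$. Thus there is a co-r.e. relation $Q$ with

$$\psi(\alpha)=d\iff\exists s\ Q(\alpha,d,s).$$

An index for the complement of $Q$ can be computed from an index for $U$.

Identify the tests of $\alpha$ computably with the pairs $(d,s)\in\mathbb N^k\times\mathbb N$. Call the test $x$ belonging to $(d,s)$ *active* if $Q(\alpha,d,s)$ holds, and let

$$\gamma(x)=(W_{d_0}(x),\dots,W_{d_{k-1}}(x)).$$

Let $w$ be the alternating word of length $k$ that ends in $1-v$. We want

$$
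(u_0(x),\dots,u_{k-1}(x))=\begin{cases}\Gamma_w(\gamma(x)),&\text{if }x\text{ is active},\\ (1,\dots,1),&\text{otherwise}\end{cases} \tag{3}
$$

for all leaves and all their tests. Being inactive is an r.e. property, and $\Gamma_w$ is monotone. So the set of pairs $(x,j)$ for which the right-hand side has a $1$ at position $j$ is r.e., uniformly in an index for $U$. Kleene's Recursion Theorem yields a set $U$ satisfying (3). We fix this $U$.

**The diagonalization.** Suppose that $g=\varphi^K_e$ $\mathbf{Bc}$-learns $\mathcal L^v_k$ and, on each target $L$, revises each $x$ with $L(x)=v$ fewer than $k$ times. Call a node $\mu=(n_0,\dots,n_{j-1})$ *good* if $(k(n_0),e(n_0))=(k,e)$ and $g$ conjectures $H_{\mu[i]}$ on $H_{\mu[i]}[n_i]$ for all $i<j$. The root also counts as good.

*Claim. Let $\mu$ be good, let $x$ be an active test of a leaf $\beta$, and let $i=|\mu\wedge\beta|\ge1$. Then $i<k$ and $u_0(x)\cdots u_{i-1}(x)$ is constant.*

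To prove the claim, note that $\beta$ and $\mu$ have the same first entry. So $\beta=(m_0,\dots,m_{k-1})$ has length $k$, and $\psi(\beta)$ is computed with $g$. As $x$ is active, $\beta$ is admissible, and thus $H_\beta\in\mathcal L^v_k$. Moreover, $\gamma(x)$ lists the values of the trace of $x$ under $g$ on $H_\beta$ at the times $m_0,\dots,m_{k-1}$. Since $x>m_{k-1}$, we have $H_\beta(x)=v$, so this trace converges to $v$. If $\gamma(x)=w$, it would have at least $k$ alternations. Hence $\gamma(x)\ne w$.

For $\ell<i$, equation (2) and the goodness of $\mu$ give

$$\gamma_\ell(x)=H_{\mu[\ell]}(x)=u_\ell(x).$$

By (3), the position $m<k$ provided by Lemma 6.1 is therefore at least $i$. This proves the claim.

Every good inner node $\mu$ is admissible. Indeed, let $x$ be a test of $\beta$ and $i=|\mu\wedge\beta|$. The path word of $x$ at $\mu$ is $u_0(x)\cdots u_i(x)$, followed by repetitions of its last bit. It is constant if $i=0$ or $x$ is inactive. Otherwise it has at most one alternation, by the claim.

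Hence $g$ learns the language of every good inner node, so each such node has a good child. At the root we use that the pair $(k,e)$ is listed infinitely often. We obtain a good leaf $\alpha$, say with last entry $n$.

Numbers $x\ge n$ are harmless at $\alpha$. Numbers $x<n$ are harmless at $\alpha$ because they are harmless at $\alpha^-$ and $H_\alpha(x)=H_{\alpha^-}(x)$. So $\alpha$ is admissible, and $g$ is defined on all prefixes of $H_\alpha$. Thus $\psi(\alpha)$ is defined and $\alpha$ has an active test. The claim with $\mu=\beta=\alpha$ now gives $k<k$, a contradiction. ∎

Let $\mathcal L^v=\bigcup_k\mathcal L^v_k$. By Lemma 3.1, $\mathcal L^0$ is monotonically $\mathbf{Ex}$-learnable even from texts. Yet no $K$-computable $\mathbf{Bc}$-learner for it has a finite bound on the revisions of non-elements, however often it may revise elements. The dual statement holds for $\mathcal L^1$.

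### 6.2 Completing the picture

**Theorem 6.3.** *Let $(a,b)$ be normal and $c,d\in\mathbb N\cup\{\infty\}$. We have $\mathbf R(a,b)\subseteq\mathbf R(c,d)$ if and only if $a\le c$ and $b\le d$.*

*Proof.* Sufficiency is trivial. For $a,b\le1$, necessity follows from Theorem 4.3. Let $a,b\ge1$. If $c<a$, use $\mathcal L^1_{c+1}\in\mathbf R(c+1,1)\setminus\mathbf R(c,\infty)$. If $d<b$, use $\mathcal L^0_{d+1}\in\mathbf R(1,d+1)\setminus\mathbf R(\infty,d)$. ∎

A learner is *prudent* for a learning criterion if it learns, under that criterion, every language that it ever conjectures. For a monotonic criterion, this includes learning these languages monotonically.

**Corollary 6.4.** *Prudence is a proper restriction for $\mathbf{Mon}$ and for $\mathbf{Mon}^d$. This holds for texts and informants, and for $\mathbf{Ex}$ and $\mathbf{Bc}$.*

*Proof.* The class $\mathcal L^0$ is monotonically learnable in all four settings. Suppose it has a prudent monotonic learner in one of them. The range of this learner is r.e., so its conjectures form an r.e. family $\mathcal M\supseteq\mathcal L^0$. We have $\mathcal M\in\mathbf R(1,\infty)$, since a text learner can be run on an informant by replacing negative data with pauses. Lemma 5.2 gives $\mathcal L^0\in\mathbf R(1,4)$, contradicting Theorem 6.2. For $\mathbf{Mon}^d$, use $\mathcal L^1$ and Lemma 5.1. ∎

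### 6.3 Oracles

**Theorem 6.5.** *Let $a,b\in\mathbb N\cup\{\infty\}$, $a'=\min(a,b+1)$ and $b'=\min(b,a+1)$. Suppose that a learner $A$, not necessarily computable, $\mathbf{Bc}$-learns $\mathcal L$ from informants under $\mathbf{Rev}_{a,b}$. Then some learner $G$, not necessarily computable, does so under $\mathbf{Rev}_{a',b'}$. If $A$ is computable, then $G$ can be chosen $K'$-computable. If in addition $\mathcal L$ is an r.e. family, then $G$ can be chosen $K$-computable.*

*Proof.* We may assume $\mathcal L\neq\emptyset$. Fix a list of indices for a class $\mathcal M\supseteq\mathcal L$ that $A$ learns under $\mathbf{Rev}_{a,b}$. For a prefix $\sigma$ of a member of $\mathcal M$, let $B_\sigma$ be the first listed language extending $\sigma$. Let $G_\varepsilon=A_\varepsilon$ and

$$G_\sigma=(A_\sigma\cap B_\sigma)\cup\bigl(G_{\sigma^-}\cap(A_\sigma\cup B_\sigma)\bigr).$$

This is a majority vote of $A_\sigma$, $B_\sigma$ and $G_{\sigma^-}$. On every $L\in\mathcal M$, both $A$ and $B$ eventually conjecture only $L$, and hence so does $G$.

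If $G$ revises $x$ at $\sigma$, then $G_\sigma(x)=A_\sigma(x)=B_\sigma(x)$. Thus $G$ follows $A$, and

$$r_G(x,\sigma)\le r_A(x,\sigma)\le r_A(x,B_\sigma).$$

The right-hand side is at most $a$ for an insertion and at most $b$ for a deletion. By Lemma 3.2(2), $G$ satisfies $\mathbf{Rev}_{a',b'}$.

An index for $G_\sigma$ can be computed from $A$, the list and $K$. For an r.e. family, take $\mathcal M=\mathcal L$ with a computable list. For general $\mathcal L$ and computable $A$, let $\mathcal M$ contain all languages that $A$ learns under $\mathbf{Rev}_{a,b}$. Then $W_e\in\mathcal M$ holds exactly if there is $n_0$ such that, for all $n\ge n_0$ and all $x$,

- $A_{W_e[n]}(x)=W_e(x)$, and
- $r_A(x,W_e[n])$ is at most $a$ if $x\in W_e$, and at most $b$ otherwise.

Both conditions are $K$-decidable. So the set of these $e$ is $\Sigma^0_3$, and $K'$ can list it. ∎

Together with Lemma 4.2, this shows that non-computable learners have the first map of Figure 1, even on arbitrary classes.

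## 7 Further research

Theorem 4.1 covers every class of primitive recursive languages, while the languages in Theorem 6.2 are only guaranteed to be r.e. We do not know the map for arbitrary classes of recursive languages. In particular, it is open whether every monotonically learnable class of recursive languages lies in some $\mathbf R(1,b)$ with finite $b$.

For positive bounds, Theorem 6.2 gives the third map for explanatory learning and for texts as well. Our upper bounds, however, use informants and change indices infinitely often. It remains open whether the constant $3$ for r.e. families survives under explanatory convergence.

Finally, we have shown that $K'$ ties the two bounds together for all computably learnable classes and that $K$ does not. We have not characterized the oracles that do so.

## Bibliography

[AKS18] M. Aschenbach, T. Kötzing and K. Seidel. Learning from informants: relations between learning success criteria. arXiv:1801.10502, 2018.

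[CS83] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science* 25 (1983), 193–220.

[DK21] V. Doskoč and T. Kötzing. Mapping monotonic restrictions in inductive inference. *Computability in Europe*, 2021, 146–157.

[Ers68] Yu. L. Ershov. A hierarchy of sets, I. *Algebra and Logic* 7 (1968).

[Ful90] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation* 85 (1990), 1–11.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control* 10 (1967), 447–474.

[Jan91] K. P. Jantke. Monotonic and non-monotonic inductive inference. *New Generation Computing* 8 (1991), 349–360.

[JS98] S. Jain and A. Sharma. Generalization and specialization strategies for learning r.e. languages. *Annals of Mathematics and Artificial Intelligence* 23 (1998), 1–26.

[KS95] E. Kinber and F. Stephan. Language learning from texts: mindchanges, limited memory, and monotonicity. *Information and Computation* 123 (1995), 224–241.

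[LZ94] S. Lange and T. Zeugmann. Characterization of language learning from informant under various monotonicity constraints. *Journal of Experimental & Theoretical Artificial Intelligence* 6 (1994), 73–94.

[LZ95] S. Lange and T. Zeugmann. Trading monotonicity demands versus efficiency. *Bulletin of Informatics and Cybernetics* 27:1 (1995).

[LZK96] S. Lange, T. Zeugmann and S. Kapur. Monotonic and dual monotonic language learning. *Theoretical Computer Science* 155 (1996), 365–410.

[Moh22] N. Mohrin. *Behaviorally Correct Learning from Informants*. Bachelor's thesis, Universität Potsdam, 2022. arXiv:2503.17572.

[OSW82] D. Osherson, M. Stob and S. Weinstein. Learning strategies. *Information and Control* 53 (1982), 32–51.

[Put65] H. Putnam. Trial and error predicates and the solution to a problem of Mostowski. *Journal of Symbolic Logic* 30 (1965), 49–57.

[Rog87] H. Rogers Jr. *Theory of Recursive Functions and Effective Computability*. MIT Press, 1987.

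[Wie90] R. Wiehagen. A thesis in inductive inference. *International Workshop on Nonmonotonic and Inductive Logic*, 1990, 184–207.
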